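# The Price of Inducing Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inducing patches a convolutional Gaussian process needs, and compare this with the number of ordinary inducing images that give the same accuracy. With $P$ patches per image, the ratio could be as large as $P$, which would cancel the saving that inducing patches were designed for. For the RBF patch kernel and images distributed on an algebraic variety, we find the exact asymptotic number of inducing patches, even when their locations are optimised freely. Our main result bounds the ratio by the largest number of patches in an image that determine one another. If no patch determines another, inducing patches are asymptotically optimal among all inter-domain approximations, including the leading constant. The bound is sharp. For generic image families of dimension below the patch size, the ratio tends to $P$. For kernels invariant to a finite group, it tends to the order of the group.

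## 1 Introduction

Sparse variational approximations [1] make Gaussian processes (GPs) practical by summarising the posterior with $M$ inducing variables. Their cost depends both on the cost of each variable and on how many are needed. The convolutional GP of van der Wilk et al. [2] shows how much the first can be reduced. It sums a patch-response function over the $P$ patches of an image, and its inducing variables are responses to single patches. Each cross-covariance then takes $P$ kernel evaluations rather than $P^2$. The same construction underlies deep convolutional GPs [3, 4] and methods for learning invariances [5].

This comparison holds $M$ fixed. However, an inducing patch reveals one term of a sum, while an inducing image reveals a whole sum. In this work, we ask how many inducing patches it takes to replace an inducing image *at equal accuracy*. We call this ratio the *price* of inducing patches. It is at most $P$, since an image can be cut into its patches. One could hope for much less, because inducing patches are free parameters and need not resemble anything in the data.

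We show that the price is controlled by redundancy between patches. Overlap and correlation cost nothing asymptotically. A price is paid only when some patches determine others, and in that case no placement of the inducing patches does better than selecting them from the data. Table 1 lists the limits that we obtain.

| Setting | Limiting price |
|---|---|
| No patch determines another, e.g. images with a positive density | $1$ |
| Generic images of dimension at least the patch size | $1$ |
| Generic images of dimension below the patch size | $P$ |
| The same, with crop offsets $\mathcal S$ and patch positions $\mathcal P$ | $\lvert\mathcal S+\mathcal P\rvert/\lvert\mathcal S\rvert$ |
| Invariance to a finite group $\Gamma$ | $\lvert\Gamma\rvert$ |
| Invariance to a continuous group | $\infty$ |

*Table 1: Inducing patches needed per inducing image, as the dataset grows.*

## 2 Background

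Burt et al. [6] showed that $O((\log N)^D)$ inducing points suffice for an RBF kernel with $N$ observations in $D$ dimensions. Their lower bounds depend only on the spectrum of the kernel matrix, so they cannot distinguish one kind of inducing variable from another. Altschuler and Parrilo [7] bounded the approximate rank of smooth kernels on a variety by its Hilbert function, and our upper bounds follow their idea. The scale $\log N/\log\log N$ that appears below is familiar for RBF kernels on cubes [8, 9].

Spectra of convolutional kernels are known for particular input distributions, such as independent uniform pixels [10, 11]. It is also known that invariance divides the effective number of features by the order of a finite group, and lowers the dimension for a continuous one [12, 13]. These results describe the best possible features. They do not say whether point evaluations of the underlying function can match them.

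### 2.1 Convolutional GPs

Let $\pi_p:\mathbb R^D\to\mathbb R^E$ extract the patch at position $p\in\mathcal P$, where $|\mathcal P|=P$. For fixed non-zero weights $w_p$, the weighted convolutional GP [2] is $f=Tg$, with

$$
Tg(x)=\sum_p w_p\,g(\pi_px),\qquad g\sim\mathcal{GP}\big(0,\exp(-\tfrac12\|z-z'\|^2)\big).
$$

Other lengthscales and variances can be absorbed into the images and weights. We draw $x_1,\dots,x_N$ independently from a distribution $\rho$, and observe $y_n=f(x_n)+\epsilon_n$ with independent $\mathcal N(0,\sigma^2)$ noise.

### 2.2 Inter-domain approximations

Inducing variables $u=(u_1,\dots,u_M)$ may be any elements of the closed linear span of the values of $g$. Write $K=K_{ff}$, $Q=K_{fu}K_{uu}^{+}K_{uf}$ and $R=K-Q$, and let a hat denote adding $\sigma^2I$. The divergence from the optimal variational approximation [1] to the posterior is

$$
\mathrm{KL}(u)=\tfrac12\Big[y^\top(\hat Q^{-1}-\hat K^{-1})y-\log\frac{\det\hat K}{\det\hat Q}+\frac{\operatorname{tr}R}{\sigma^2}\Big].\tag{1}
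$$

Fix a tolerance $\tau>0$. We consider the least $M$ for which $\mathrm{KL}(u)\le\tau$ is possible, for three kinds of variable:

- $M_{\rm patch}$ uses inducing patches, $u_m=g(z_m)$, with $z_m$ anywhere in $\mathbb R^E$.
- $M_{\rm image}$ uses inducing images, $u_m=f(z_m)$, with $z_m$ anywhere in $\mathbb R^D$.
- $M_{\rm any}$ uses arbitrary inducing variables.

The variables may be chosen after seeing the inputs and labels. Enlarging their span can only reduce (1), so $M_{\rm patch}\le PM_{\rm image}$. The price is $M_{\rm patch}/M_{\rm image}$.

Limits of these counts are in probability as $N\to\infty$, with everything else fixed. We write $A\sim B$ for $A/B\to1$, and set

$$L=\log N/\log\log N.$$

### 2.3 Algebraic image distributions

Let $X\subset\mathbb C^D$ be the Zariski closure of the support of $\rho$, that is, the smallest algebraic variety containing it. Let $X_j$ be its irreducible components.

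We call $\rho$ *algebraic* if it has compact support and each $X_j$ contains a real-analytic submanifold of $\mathbb R^D$, of dimension $\dim X_j$, on which $\rho$ is at least a positive multiple of volume.

A compactly supported distribution whose density is bounded below on some ball is algebraic. The class is closed under finite mixtures and, by the constant rank theorem, under polynomial maps. It therefore includes images generated from uniform latent variables by a linear model, a sparse dictionary, a polynomial decoder or a ReLU network.

The *top components* of a variety are those of largest dimension. Its *degree* is the sum of their degrees. For a union of affine subspaces, this simply counts the largest ones.

## 3 Counting inducing patches

We first count inducing patches, and then compare them with the alternatives. All claims are proved in the appendix. The lower bounds hold simultaneously for every label vector $y$.

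**The patch variety.** Two patches may be identical throughout a component $X_j$, for example in a blank border. On each component we merge such positions, add their weights, and discard any whose total weight is zero. We call the remaining positions *active*. Let $V_{jp}$ be the Zariski closure of $\pi_p(X_j)$. The *patch variety* $V$ is the union of the $V_{jp}$ over all components and their active positions. We write $e$ for its dimension and $\delta$ for its degree, and assume $e\ge1$.

**Claim 1.** *For every algebraic image distribution,*

$$M_{\rm patch}\sim\frac{\delta}{e!}\,L^e.$$

*This count is attained by a subset of the training patches, chosen without the labels.*

**Why placement does not help.** Taking $P=1$ shows that this is also the count for an ordinary GP with inputs on $V$. Inducing patches therefore gain nothing from the fact that only a sum is observed.

The reason is that a function vanishing at the inducing patches still vanishes there after multiplication by a polynomial. Such multipliers can isolate the terms of the sum. Inducing patches that determine $f$ accurately must then determine each term. Inducing images have no such constraint, since $Th(z)=0$ does not survive multiplication of $h$.

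### 3.1 When are inducing patches optimal?

Call an active position $p$ on $X_j$ *leading* if $\dim V_{jp}=e$. Two leading positions on the same component are *tied* if the pair $(\pi_px,\pi_qx)$ still ranges over a set of dimension $e$. At a generic image, each patch then determines the other up to finitely many choices.

Equivalently, $d\pi_p$ and $d\pi_q$ have the same kernel on a generic tangent space of $X_j$, so being tied is an equivalence relation. Let $\kappa\in\{1,\dots,P\}$ be the size of the largest class.

**Claim 2.** *For every algebraic image distribution,*

$$
\frac{1-o(1)}{\kappa}\,M_{\rm patch}\;\le\;M_{\rm any}\;\le\;M_{\rm image}\;\le\;(1+o(1))\,M_{\rm patch}.
$$

*In particular, if no two patches are tied, then $M_{\rm patch}\sim M_{\rm image}\sim M_{\rm any}$.*

This allows weights of either sign and arbitrarily strong correlations. The proof shows that untied patches cannot cancel, apart from a vanishing fraction of the degrees of freedom of $g$. It uses Abel's method of eliminating unknown functions by differentiation (see [14]), made quantitative by the Cauchy–Kovalevskaya theorem.

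**Illustration: images with a density.** Suppose the density is bounded below on some ball. Then $V=\mathbb C^E$. Two different patches cover more than $E$ pixels, so $\kappa=1$, and all three counts are asymptotic to $L^E/E!$. The factor $P$ saved in [2] survives in full. Even the eigenvectors of $K_{ff}$ would not reduce $M$ to leading order.

**Toy example: upsampled images.** Take $14\times14$ images with such a density, and enlarge each pixel to a $2\times2$ block. Use $5\times5$ patches with all $w_p=1$, so that $P=576$. Each patch displays a $3\times3$ block of coarse pixels in one of four alignments. Thus $V$ is a union of four subspaces of dimension $9$, and $M_{\rm patch}\sim4L^9/9!$.

The four patches displaying a given block are tied, so $\kappa=4$. For a polynomial $h$, the function $Th$ depends only on the sum of $h$ over the four alignments, which is a single polynomial in nine variables. Lemma 1 in the appendix and Claim 2 then give $M_{\rm image}\sim L^9/9!$. The price tends to $4$.

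### 3.2 Low-dimensional images

If images have few degrees of freedom, one patch may determine the whole image. We model this with a latent vector $\xi$ drawn from an algebraic distribution, whose variety has dimension $d\ge1$ and degree $\delta_0$. For example, $\xi$ could be the last hidden layer of a decoder.

The latent vector generates a scene $A\xi+b$. The image is a crop of the scene, at an offset drawn independently and uniformly from a finite set $\mathcal S\subset\mathbb Z^2$. A single offset corresponds to no translation.

**Claim 3.** *The following hold for Lebesgue-almost every $(A,b)$.*

*(a) If $d<E$, then*

$$
M_{\rm patch}\sim|\mathcal S+\mathcal P|\,\frac{\delta_0L^d}{d!},\qquad M_{\rm image}\sim M_{\rm any}\sim|\mathcal S|\,\frac{\delta_0L^d}{d!}.
$$

*(b) If $d\ge E$, all three counts are asymptotic to $L^E/E!$.*

Without translation, the price drops from $P$ to $1$ exactly when $d$ reaches $E$. Part (a) shows that Claim 2 is sharp for every value of $\kappa$. Its bound is not always attained, since at $d=E$ all patches are tied and yet the price tends to $1$.

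**Computational consequences.** At price $P$, the $NM_{\rm patch}P$ kernel evaluations in $K_{fu}$ match the $NM_{\rm image}P^2$ needed with inducing images. The same holds for $K_{uu}$. Meanwhile, the $O(NM^2)$ linear algebra becomes $P^2$ times more expensive.

Translation restores part of the saving, because different crops reuse patches. With $24\times24$ patch positions, shifts of up to two pixels in each direction reduce the price from $576$ to $28^2/25\approx31$.

### 3.3 Invariant kernels

The appendix of [2] proposes the same approximation for invariant kernels, and [5] develops it. Here $E=D$ and

$$Tg(x)=\int_\Gamma g(ax)\,da,$$

where $\Gamma$ is a compact group of orthogonal matrices with its Haar probability measure. We keep the name $M_{\rm patch}$ for the number of inducing points in $g$.

**Claim 4.** *(a) Let $\Gamma$ be finite and $\rho$ algebraic. If no non-identity element fixes a component of $X$ pointwise, then*

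$$M_{\rm patch}\sim|\Gamma|\,M_{\rm image}\sim|\Gamma|\,M_{\rm any}.$$

*(b) Let $\Gamma$ have an orbit of dimension $r\ge1$. Let $\rho$ have compact support and a density bounded below on some ball. Then*

$$
M_{\rm patch}\ge(1-o(1))\frac{(L/2)^D}{D!},\qquad M_{\rm image}\le(1+o(1))\frac{L^{D-r}}{(D-r)!}.
$$

For inputs with a density, convolution and invariance thus lie at opposite extremes. The reduction in the number of features that invariance brings [12, 13] is unavailable to inducing points in $g$, wherever they are placed.

## 4 Conclusion

We compared inducing patches with inducing images at equal accuracy. Inducing patches must resolve the response function on the whole patch variety. When patches are untied, the observations involve almost all of this information anyway, and inducing patches are optimal. When patches are tied, the price can be large enough to remove the computational advantage.

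Our results concern regression with fixed RBF hyperparameters and a fixed image size. Since $L$ grows slowly, they should not be used to predict $M$ on a particular benchmark. For general distributions with $\kappa>1$, we have bounded the price without showing that it converges. It would be interesting to settle this, and to find the price for kernels of finite smoothness.

## References

[1] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

[2] M. van der Wilk, C. E. Rasmussen and J. Hensman. Convolutional Gaussian processes. *NIPS*, 2017.

[3] K. Blomqvist, S. Kaski and M. Heinonen. Deep convolutional Gaussian processes. arXiv:1810.03052.

[4] V. Dutordoir, M. van der Wilk, A. Artemev and J. Hensman. Bayesian image classification with deep convolutional Gaussian processes. *AISTATS*, 2020.

[5] M. van der Wilk, M. Bauer, S. T. John and J. Hensman. Learning invariances using the marginal likelihood. *NeurIPS*, 2018.

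[6] D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21, 2020.

[7] J. M. Altschuler and P. A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755.

[8] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.

[9] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[10] A. Favero, F. Cagnetta and M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*, 2021.

[11] T. Misiakiewicz and S. Mei. Learning with convolution and pooling operations in kernel methods. arXiv:2111.08308.

[12] A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

[13] B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

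[14] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. arXiv:1107.0595.

[15] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52, 2006.

[16] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[17] A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Section 9.4. Springer, 1983.

[19] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija* 7, 1973.

## A Reduction to polynomials

### A.1 Background

Let $\Pi_k$ be the real polynomials on $\mathbb R^E$ of degree at most $k$. We write $|h|$ for the Euclidean norm of the coefficients of $h$, and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. Constants $C$ do not depend on $k$ or $N$.

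On $\Pi_k$, the coefficient norm, the supremum norm on a fixed real or complex ball, and the $L^2$ norm on a fixed real ball agree up to factors $C^k$. The Hilbert function of $V$ satisfies [16]

$$H_V(k):=\dim\Pi_k|_V\sim\delta k^e/e!.$$

Put $\gamma(z)=\exp(-z^\top z/2)$. The RKHS $\mathcal H$ of $g$ consists of the functions $\gamma\sum_\alpha c_\alpha z^\alpha$ with finite squared norm $\sum_\alpha\alpha!\,c_\alpha^2$ [15]. In particular, $\|\gamma h\|_{\mathcal H}^2\le k!\,|h|^2$ for $h\in\Pi_k$.

A function $\phi$ in the unit ball of $\mathcal H$ satisfies $|\phi(z)|\le\exp\|z\|^2$ on $\mathbb C^E$. Cauchy's estimate at radius $\sqrt k$ shows that its Taylor polynomial $\phi_{\le k}$ satisfies, on any fixed ball,

$$|\phi(z)-\phi_{\le k}(z)|\le C^kk^{-k/2}.\tag{2}$$

Inducing variables correspond to bounded linear functionals on $\mathcal H$, and conditioning corresponds to projection onto their common kernel. Hence

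$$\|R\|=\sup\Big\{\sum_nT\phi(x_n)^2:\ \|\phi\|_{\mathcal H}\le1,\ u(\phi)=0\Big\}.\tag{3}$$

As in [6], two bounds follow from (1):

$$
\mathbb E_y\,\mathrm{KL}(u)\le\frac{\operatorname{tr}R}{\sigma^2},\qquad 2\,\mathrm{KL}(u)\ge\frac{\|R\|}{\sigma^2}-\log\Big(1+\frac{\|R\|}{\sigma^2}\Big).\tag{4}
$$

The first is for $u$ chosen without the labels. It holds because the quadratic term has mean $\operatorname{tr}(\hat Q^{-1}R)\le\operatorname{tr}R/\sigma^2$. The second is for all $u$ and $y$. It holds because that term is non-negative and $\det\hat K/\det\hat Q\le\det(I+R/\sigma^2)$.

Finally, if $k=\lfloor tL\rfloor$ for a fixed $t>0$, then $k^k=N^{t+o(1)}$ and $C^k=N^{o(1)}$.

### A.2 Upper bounds

**Lemma 1.** *(a) If $\dim(T\Pi_k)|_X\le(1+o(1))ak^m$, then $M_{\rm image}\le(1+o(1))aL^m$.*

*(b) A subset of the training patches gives $M_{\rm patch}\le(1+o(1))\delta L^e/e!$.*

*Proof.* Fix $\eta>0$ and let $k=\lfloor(1+\eta)L\rfloor$. For (a), consider the functionals $\phi\mapsto T\phi(x_n)$. For (b), consider evaluation at the active training patches, which lie in $V$. Let $M$ be the rank of these functionals on $\Pi_k$. It is at most $\dim(T\Pi_k)|_X$ or $H_V(k)$ respectively.

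Choose $M$ of the functionals whose restrictions to $\Pi_k$ form a basis of maximal volume. By Cramer's rule, each of the others agrees on $\Pi_k$ with a combination of the chosen ones whose coefficients lie in $[-1,1]$. By (2), its conditional variance is at most $(M+1)^2C^kk^{-k}$.

In both cases this gives $\operatorname{tr}R\le N^{-\eta+o(1)}$. Apply (4) and Markov's inequality, and let $\eta\to0$. ∎

### A.3 Lower bounds

From now on, sequences are indexed by an infinite set of degrees $k$. A non-negative sequence is *negligible* if it is eventually at most $k^{-ck}$, for some $c>0$.

A sequence $u_k$ of collections of inducing variables, of sizes $\#u_k$, is *accurate* if for some $c>0$,

$$h\in\Pi_k,\quad u_k(\gamma h)=0\quad\Longrightarrow\quad\|T(\gamma h)\|_\rho\le k^{-ck}|h|.\tag{5}$$

**Lemma 2.** *Fix one of the three kinds of inducing variable. If every accurate sequence of that kind has $\#u_k\ge(1-o(1))ak^m$, then the corresponding count is at least $(1-o(1))aL^m$.*

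*Proof.* Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)L\rfloor$. There are $N^{o(1)}$ functions $T(\gamma z^\alpha)$ with $|\alpha|\le k$, each bounded by $N^{o(1)}$ on the support of $\rho$. By Chebyshev's inequality, their empirical and population Gram matrices differ in norm by at most $N^{-1/3}$, with probability tending to one.

On this event, take any $y$ and $u$ with $\mathrm{KL}(u)\le\tau$. Then $\|R\|\le C$ by (4). If $h\in\Pi_k$ and $u(\gamma h)=0$, equation (3) gives, for large $N$,

$$\|T(\gamma h)\|_\rho^2\le(Ck!/N+N^{-1/3})|h|^2\le N^{-\eta/4}|h|^2.$$

Since $k^k\le N$, this is (5) with $c=\eta/8$. If such a $u$ could have fewer than $(1-\eta)ak^m$ variables for infinitely many $N$, we would obtain an accurate sequence contradicting the hypothesis. Let $\eta\to0$. ∎

Lemmas 1(a) and 2 also apply to the group averages of Section 3.3. Their proofs only require that $T\phi(x)$ integrates $\phi$ against a signed measure whose total variation and support are bounded uniformly over the inputs. In Appendices A–C, the $\pi_p$ may be arbitrary real linear maps.

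## B Small functions on varieties

A sequence of entire functions is *tame* if on each ball it is bounded by $C^k$, where $C$ may depend on the ball. It is *negligible on* an irreducible variety if its supremum on each compact subset of the smooth locus is negligible. The next lemma is a standard propagation of smallness argument.

**Lemma 3.** *Let $F_k$ be tame and $Y$ irreducible. Then $F_k$ is negligible on $Y$ if either of the following is negligible:*

*(i) its supremum on a non-empty open subset of the smooth locus;*

*(ii) its $L^2$ norm on a real-analytic manifold of real points of $Y$, of dimension $\dim Y$.*

*Proof.* We use the two-constants theorem. A holomorphic function on a disc that is bounded by $B$, and by $\varepsilon\le B$ on a fixed segment, is bounded by $\varepsilon^\theta B^{1-\theta}$ on a fixed compact subset, for some $\theta>0$ independent of the function.

Apply this one variable at a time in a polydisc chart. Negligibility on a product of segments then implies negligibility on every compact subset of the chart. The set of smooth points near which $F_k$ is negligible is therefore both open and closed. The smooth locus of an irreducible complex variety is connected, which proves (i).

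For (ii), the singular locus has smaller dimension, so the real manifold contains a smooth point of $Y$. Complexifying a local parametrisation gives a chart of $Y$ in which the manifold contains a real cube. On that cube $F_k$ is $C^k$-Lipschitz, so a negligible $L^2$ norm implies a negligible supremum. The first part now applies. ∎

We will use three consequences for tame sequences.

1. If $\|F_k\|_\rho$ is negligible, then $F_k$ is negligible on every $X_j$.
2. If $GF_k$ is negligible on $Y$, where $G$ is a fixed entire function not identically zero on $Y$, then so is $F_k$.
3. If $\pi$ is affine and $F_k\circ\pi$ is negligible on $Y$, then $F_k$ is negligible on the Zariski closure of $\pi(Y)$. This is because $\pi$ is generically a submersion onto that closure.

We also need separating polynomials. Suppose a variety $W$ is stable under complex conjugation, and contains none of finitely many given irreducible varieties. Then some real polynomial vanishes on $W$ and does not vanish identically on any of them. Indeed, a generic combination of real generators of the ideal of $W$ has this property.

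**Lemma 4.** *There are subspaces $U_k\subset\Pi_k$ with $\dim U_k\sim\delta k^e/e!$ such that no sequence $h_k\in U_k$ with $|h_k|=1$ is negligible on all top components of $V$.*

*Proof.* Choose generic real linear forms $\ell=(\ell_1,\dots,\ell_e)$. A generic fibre of $\ell$ meets $V$ transversally in $\delta$ smooth points of its top components [16]. A further generic form $\ell_0$ separates these points. Over a small closed ball $B\subset\mathbb C^e$, we thus have $\delta$ holomorphic sheets of $V$ on which the values of $\ell_0$ remain distinct. Set

$$U_k=\Big\{\sum_{i=0}^{\delta-1}\ell_0^{\,i}\,q_i(\ell):\ \deg q_i\le k-\delta\Big\}.$$

The values of $h\in U_k$ on the sheets determine the values of the $q_i$ on $B$ through a Vandermonde system with uniformly bounded inverse. Hence $\dim U_k=\delta\binom{k-\delta+e}{e}$, and

$$|h|\le C^k\max_i\sup_{\zeta\in B}|q_i(\zeta)|\le C^k\sup_{z\in\text{sheets}}|h(z)|.$$

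The sequence $C^{-k}$ is not negligible. ∎

This proof also recovers a classical fact. For the Zariski closure of any real set, a generic real linear map into a space of dimension greater than that of the variety preserves its dimension and degree. The Hilbert function of the image lies between $\dim U_k$ and the Hilbert function of the original variety.

## C Separating the patch responses

For a set $I$ of active positions on $X_j$, write

$$T_I\phi=\sum_{p\in I}w_p\,\phi\circ\pi_p,$$

using the merged weights. If $I$ contains all active positions, then $T_I\phi=T\phi$ on $X_j$.

Fix a real linear form $\lambda$ on patches such that, on each $X_j$, the functions $\lambda\circ\pi_p$ for active $p$ are pairwise different. A generic form has this property.

### C.1 Separation by multiplication

**Lemma 5.** *Let $\phi_k$ be tame. If $T_I(\lambda^i\phi_k)$ is negligible on $X_j$ for $0\le i<|I|$, then $\phi_k$ is negligible on $V_{jp}$ for every $p\in I$.*

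*Proof.* We have

$$T_I(\lambda^i\phi_k)(x)=\sum_{p\in I}\lambda(\pi_px)^i\,w_p\,\phi_k(\pi_px).$$

Near a generic $x\in X_j$, this Vandermonde system has a bounded inverse. Each $\phi_k\circ\pi_p$ is therefore negligible there. Apply Lemma 3 and its third consequence. ∎

*Proof of Claim 1.* The upper bound is Lemma 1(b). For the lower bound we use polynomials vanishing at the nodes, as in the theory of cubature [17].

Let $u_k=g(Z_k)$ be accurate, and suppose $|Z_k|<\dim U_{k-P}$ for infinitely many $k$. Choose $h_k\in U_{k-P}$ with $|h_k|=1$ that vanishes on $Z_k$. Every $\lambda^ih_k$ also vanishes on $Z_k$. By (5), $T(\gamma\lambda^ih_k)$ is negligible on each $X_j$, for $0\le i<P$.

Lemma 5 makes $\gamma h_k$, and hence $h_k$, negligible on every top component of $V$. This contradicts Lemma 4. Lemma 2 completes the proof. ∎

### C.2 Separation by differentiation

For general inducing variables, each multiplier $\lambda^i$ imposes $\#u_k$ new conditions on $h_k$. To reduce the number of multipliers from $P$ to $\kappa$, we first separate the classes of tied patches.

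We use the Cauchy–Kovalevskaya theorem with its usual estimate [18]. Let $\mathcal D_0$ be a linear differential operator of order $m$ with holomorphic coefficients on a ball $B$ about $s_0$. Let $\Sigma$ be a hyperplane through $s_0$ that is non-characteristic there. Then there are a smaller ball $B'$ and a constant $C$ such that

$$\sup_{B'}|F|\le C\sup_B|\mathcal D_0F|\tag{6}$$

for every holomorphic $F$ on $B$ whose derivatives of order less than $m$ vanish on $\Sigma$.

**Lemma 6.** *There is a real polynomial $G$, not identically zero on any top component of $V$, with the following property. If $\phi_k$ is tame and $T(G\phi_k)$ is negligible on $X_j$, then so is $T_I(G\phi_k)$, for every class $I$ of tied positions on $X_j$.*

*Proof.* Fix $j$, a class $I$, and $p\in I$. We may assume that some active position lies outside $I$, since otherwise there is nothing to prove.

Choose $e$ coordinates $s$ of the patch $\pi_px$ that have generic rank $e$ on $X_j$. Let $X^\circ$ be the Zariski-open set of smooth points of $X_j$ at which $s$, all $\pi_q$ and all pairs $(\pi_p,\pi_q)$ have their generic ranks. Complete $s$ to local coordinates $(s,t)$ on $X^\circ$. We will shrink this chart finitely many times.

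Every patch in $I$ is a function of $s$ alone. For an active $q\notin I$, the rank of $(\pi_p,\pi_q)$ exceeds that of $\pi_q$. We can therefore choose a holomorphic vector field $v_q$ on the chart with

$$d\pi_q(v_q)=0,\qquad ds(v_q)\ne0.$$

*Eliminating the other patches.* We build an operator $\mathcal D$ that annihilates $\phi\circ\pi_q$ for all entire $\phi$ and all active $q\notin I$. Start from the identity, and treat the positions $q$ in turn. By the chain rule,

$$\mathcal D(\phi\circ\pi_q)=\sum_\alpha a_\alpha\cdot(\partial^\alpha\phi)\circ\pi_q,$$

with finitely many holomorphic coefficients $a_\alpha$ that do not depend on $\phi$. If one of them, say $a$, is not identically zero, shrink the chart so that it has no zeros. Then replace $\mathcal D$ by

$$\big(v_q-v_q(a)/a\big)\,\mathcal D.$$

Since $v_q$ annihilates all functions of $\pi_q$, this removes one term and creates none. Positions already eliminated stay eliminated. The process ends with a product of $m$ first-order operators, whose vector fields $v^{(1)},\dots,v^{(m)}$ are among the $v_q$.

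*The remaining equation.* Write $T_I\phi=F(s)$, and fix a point $(s_0,t_0)$ of the chart. On the slice $t=t_0$,

$$\mathcal D(T\phi)=\mathcal D(T_I\phi)=\mathcal D_0F,\tag{7}$$

where $\mathcal D_0$ is an operator in $s$ with principal symbol $\nu\mapsto\prod_i\nu^\top ds(v^{(i)})$. Choose a real $\nu$ for which this is non-zero at $s_0$. The hyperplane $\Sigma=\{\nu^\top(s-s_0)=0\}$ is then non-characteristic at $s_0$.

*Removing the Cauchy data.* Since $s$ is linear in $x$, the equation of $\Sigma$ defines a smooth algebraic hypersurface in $X^\circ$. Each $\pi_q$ with $q\in I$ has rank $e-1$ on it, so its image lies in a variety of dimension $e-1$.

Take the union of these varieties and their conjugates over all $j$, $I$ and $q$. Choose a real polynomial $G_0$ that vanishes on this union, and is not identically zero on any top component of $V$. Let $G$ be $G_0$ raised to the largest of the orders $m$.

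Now $F_k=T_I(G\phi_k)$ vanishes to order $m$ on $\Sigma$. If $T(G\phi_k)$ is negligible on $X_j$, then (7) and Cauchy's estimates make $\mathcal D_0F_k$ negligible on a ball about $s_0$. By (6), $F_k$ is negligible on a smaller ball. As it does not depend on $t$, it is negligible on an open subset of $X_j$. Lemma 3 finishes the proof. ∎

*Proof of Claim 2.* The restriction $Th|_X$ depends only on $h|_V$, so $\dim(T\Pi_k)|_X\le H_V(k)$. Lemma 1(a) and Claim 1 give the last inequality. The middle one holds by definition.

For the first, let $u_k$ be any accurate sequence, and put $k'=k-\deg G-\kappa$. Suppose $\kappa\cdot\#u_k<\dim U_{k'}$ for infinitely many $k$. Counting linear conditions gives $h_k\in U_{k'}$ with $|h_k|=1$ and

$$u_k(\gamma G\lambda^ih_k)=0,\qquad 0\le i<\kappa.$$

By (5), each $T(\gamma G\lambda^ih_k)$ is negligible on every $X_j$. By Lemma 6, so is $T_I(\gamma G\lambda^ih_k)$ for every class $I$ on that component. Since $|I|\le\kappa$, Lemma 5 makes $\gamma Gh_k$ negligible on every top component of $V$. Cancelling $\gamma G$ contradicts Lemma 4.

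Thus $\#u_k\ge(1-o(1))\delta k^e/(\kappa\,e!)$, and Lemma 2 applies. ∎

## D Generic image families

Let $\mu$ be the latent distribution and $Y$ its variety. For $r\in\mathcal S+\mathcal P$, let $\psi_r(\xi)=A_r\xi+b_r$ be the patch of the scene at $r$. Let $V_r$ be the Zariski closure of $\psi_r(Y)$, and let $p_0$ be the lexicographically first position in $\mathcal P$.

### D.1 Dimension below the patch size

*Proof of Claim 3(a).* Since $E>d$, the fact following Lemma 4 shows that each $V_r$ has dimension $d$ and degree $\delta_0$, for almost every $A$.

Fix a real point $\xi_i$ in each component of $Y$. For $r\ne r'$, the map $b\mapsto b_r-b_{r'}$ is onto $\mathbb R^E$, because its coordinates are differences along the edges of disjoint paths of pixels. The condition $\psi_r(\xi_i)\in V_{r'}$ confines $b_r-b_{r'}$ to a variety of dimension at most $d$. It therefore fails for almost every $b$.

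It follows that no positions are merged, and that different $V_r$ share no top component. So $V=\bigcup_rV_r$ has degree $|\mathcal S+\mathcal P|\delta_0$, and Claim 1 gives $M_{\rm patch}$.

On each crop, $Th$ is a polynomial in $\xi$ of degree at most $\deg h$. Thus $\dim(T\Pi_k)|_X\le|\mathcal S|H_Y(k)$, and Lemma 1(a) gives the upper bound on $M_{\rm image}$.

It remains to bound $M_{\rm any}$ from below. For each $s\in\mathcal S$, choose a real polynomial $G_s$ that vanishes on all $V_r$ with $r\ne s+p_0$, and is not identically zero on any top component of $V_{s+p_0}$. Let $U_k^s$ be the spaces of Lemma 4 for $V_{s+p_0}$, and put $k'=k-\max_s\deg G_s$.

Suppose an accurate sequence has $\#u_k<\sum_s\dim U^s_{k'}$ infinitely often. Then there are $h_s\in U^s_{k'}$ with $\max_s|h_s|=1$ such that $h=\sum_sG_sh_s$ satisfies $u_k(\gamma h)=0$. Setting $w_p=0$ outside $\mathcal P$, the value of $T(\gamma h)$ on the crop at $s'$ is

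$$\sum_s w_{s+p_0-s'}\,(\gamma G_sh_s)(\psi_{s+p_0}\xi).$$

The matrix $(w_{s+p_0-s'})$ is triangular in lexicographic order, with diagonal $w_{p_0}\ne0$. So (5) makes each $(\gamma G_sh_s)\circ\psi_{s+p_0}$ negligible in $L^2(\mu)$. By the consequences of Lemma 3, each $h_s$ is negligible on all top components of $V_{s+p_0}$.

Some fixed $s$ has $|h_s|=1$ infinitely often, which contradicts Lemma 4. Lemma 2 gives the required bound. ∎

### D.2 Dimension at least the patch size

We use the multivariate Remez inequality [19]. For a non-zero real polynomial $\Delta$ of degree at most $m$ on a ball $B\subset\mathbb R^n$, the set where $|\Delta|\le\varepsilon^m\sup_B|\Delta|$ has at most a fraction $4n\varepsilon$ of the volume of $B$.

*Proof of Claim 3(b).* The upper bounds follow from Lemma 1, since $\dim\Pi_k\sim k^E/E!$.

For the lower bound, fix one crop and regard $Th$ as a function of $\xi$. Its $L^2(\mu)$ norm is at most $|\mathcal S|^{1/2}\|Th\|_\rho$. Let $\Delta_k(A,b)$ be the Gram determinant in $L^2(\mu)$ of the $n_k=\dim\Pi_k-1$ functions $Tz^\alpha$ with $1\le|\alpha|\le k$. It is a polynomial in $(A,b)$ of degree at most $2kn_k$.

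*One well-conditioned scene.* Since $d\ge E$, there is a linear map $\ell$ for which the law of $z=\ell\xi\in\mathbb R^E$ dominates a positive multiple of volume on a ball. Consider the scene whose patch at $p_0$ in the fixed crop is $z$, and whose other pixels are zero. Its patch at $p\ne p_0$ is $J_pz$, where $J_p$ shifts the pixels by $p-p_0$ and fills in zeros.

All these shifts are lexicographically positive, so any product of $E$ of the $J_p$ is zero. On polynomials without a constant term, we can therefore write $T=w_{p_0}\mathrm{Id}+\mathcal N$ with $\mathcal N^E=0$. Composition with $J_p$ does not increase the coefficient norm, so $\mathcal N$ has norm at most $\sum_p|w_p|$.

It follows that $|h|\le C|Th|\le C^k\|Th\|_\mu$. For this scene, $\Delta_k\ge C^{-kn_k}$.

*Almost every scene.* Apply the Remez inequality on any ball of parameters containing this scene, with $\varepsilon=\exp(-\sqrt{\log k})$. Along the degrees $k_i=\lceil\exp\sqrt i\,\rceil$, the values of $\varepsilon$ are summable. By the Borel–Cantelli lemma, almost every $(A,b)$ satisfies

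$$\Delta_k(A,b)\ge\exp\big(-3kn_k\sqrt{\log k}\big)$$

for all large $k$ in this sequence.

All eigenvalues of the Gram matrix are at most $C^k$. Hence only a fraction $O((\log k)^{-1/4})$ of them can lie below $\exp(-2k(\log k)^{3/4})$. We obtain subspaces $W_k\subset\Pi_k$, of dimension asymptotic to $k^E/E!$, on which

$$\|Th\|_\mu\ge\exp\big(-k(\log k)^{3/4}\big)\,|h|.\tag{8}$$

*Restoring the Gaussian factor.* Let $m_k=\lceil k(\log k)^{-1/8}\rceil$, and let $G_k$ be the Taylor polynomial of $1/\gamma$ of degree $2m_k$. Its coefficients have bounded absolute sum, so $|G_kh|\le C|h|$. On any fixed ball, for large $k$,

$$|\gamma G_k-1|\le C^{m_k}/m_k!\le\exp\big(-\tfrac12k(\log k)^{7/8}\big).$$

So (8) remains true, up to a factor $2$, with $T(\gamma G_kh)$ in place of $Th$.

Now let $u_k$ be accurate. Let $k'$ be the largest $k_i$ with $k_i+2m_{k_i}\le k$. Since $k_{i+1}/k_i\to1$, we have $k'\sim k$. If $\#u_k<\dim W_{k'}$, some non-zero $h\in W_{k'}$ satisfies $u_k(\gamma G_{k'}h)=0$. For large $k$, the lower bound just proved contradicts (5). Lemma 2 completes the proof. ∎

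## E Invariant kernels

*Proof of Claim 4(a).* The patch maps are the elements of $\Gamma$. No positions are merged, $V=\Gamma X$, and $\kappa\le|\Gamma|$. Claim 2 gives $M_{\rm any}\ge(1-o(1))M_{\rm patch}/|\Gamma|$.

For the upper bound, let $F_0,\dots,F_{|\Gamma|-1}\in T\Pi_k$, and suppose $\sum_i\lambda^iF_i$ vanishes on $V$. The $F_i$ are invariant, so

$$\sum_i\lambda(ax)^iF_i(x)=0\qquad\text{for all }a\in\Gamma,\ x\in X.$$

This Vandermonde system is non-singular on a dense subset of $X$, so every $F_i$ vanishes on $X$. Therefore

$$|\Gamma|\,\dim(T\Pi_k)|_X\le H_V(k+|\Gamma|).$$

Lemma 1(a) and Claim 1 give $M_{\rm image}\le(1+o(1))M_{\rm patch}/|\Gamma|$. ∎

*Proof of Claim 4(b).* Take an affine subspace of dimension $D-r$ that meets an orbit of dimension $r$ transversally. Its images under $\Gamma$ cover an open set, so an invariant polynomial is determined by its restriction to this subspace. Thus $\dim T\Pi_k\le\binom{k+D-r}{D-r}$, and Lemma 1(a) gives the bound on $M_{\rm image}$.

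For the lower bound we use the classical squaring argument from cubature [17]. Let $u_k=g(Z_k)$ be accurate. If $|Z_k|<\dim\Pi_{\lfloor k/2\rfloor}$, choose $h\in\Pi_{\lfloor k/2\rfloor}$ with $|h|=1$ that vanishes on $Z_k$. Then $h^2$ also vanishes on $Z_k$, and $|h^2|\le C^k$.

Let $B$ be a ball on which the density is bounded below. The balls $aB$ have a fixed radius and lie in a bounded set, so the norm equivalence of Appendix A.1 holds uniformly over them. Hence

$$\|T(\gamma h^2)\|_\rho\ge\int_\Gamma\int_B\gamma(x)\,h(ax)^2\,d\rho(x)\,da\ge C^{-k}.$$

This contradicts (5) for large $k$. So $|Z_k|\ge(1-o(1))(k/2)^D/D!$, and Lemma 2 applies. ∎
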